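# Does Temporal-Difference Learning Need a Large Scaling? A Mean-Field Theory without Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field theory of temporal-difference (TD) learning describes a wide two-layer network whose hidden weights are free to move. Its main guarantee, due to Zhang et al. (2020), bounds the squared error of the best iterate up to time $T$ by $O(1/T+1/\alpha)$, where $\alpha$ scales the output. The second term is an error floor. Lowering it by enlarging $\alpha$ suppresses the movement that the theory is meant to describe.

This paper asks two questions. *Can unregularized TD converge at a fixed scaling on an arbitrary state space? If the initialization must stay Gaussian, how small is the floor?*

For the standard sigmoid network, we remove the floor at every $\alpha>0$, provided that an arbitrarily small fraction of the neurons starts with a sufficiently heavy-tailed scale. The time-averaged error vanishes on every Markov decision process. It is $O(\log T/T)$ for the targets of Zhang et al., and $\widetilde O(K^{-1/2}+m^{-1})$ with $K$ samples and $m$ neurons. For Gaussian initialization and band-limited activations, we show that the floor is smaller than every power of $1/\alpha$, with dimension-free constants and a last-iterate guarantee. The mean-field results extend to Q-learning.

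## 1 Introduction

TD learning with a neural network updates a value estimate and its features together. With fixed features, on-policy TD converges. With moving features, it follows no objective and can diverge (Tsitsiklis and Van Roy, 1997).

Zhang et al. (2020) study this problem for an infinitely wide two-layer network $Q(\cdot;\rho_t)$ with a bounded activation $\sigma$, output scaling $\alpha$, and standard Gaussian initialization $\rho_0$. They assume that the projected Bellman fixed point is $Q^*=\int\sigma(\cdot;\theta)\,d\bar\rho(\theta)$, where $\bar\rho$ has a positive density and $\chi^2=D_{\chi^2}(\bar\rho\,\|\,\rho_0)<\infty$. Their main theorem is
$$
\inf_{t\le T}\|Q(\cdot;\rho_t)-Q^*\|^2\le\frac{\chi^2}{2(1-\gamma)T}+\frac{C_*}{(1-\gamma)\alpha}. \tag{1.1}
$$
This does not give convergence at any fixed $\alpha$. Their transfer to the actual algorithm also needs a width exponential in $T$.

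**Contribution.** We strengthen (1.1) in three ways. The TD update is never modified, and no regularity is required of the transition kernel or the state distribution.

1. *No floor, at any scaling* (Theorem 4.3 and Corollary 4.4). Take the network with neurons $b\cdot\mathrm{sigmoid}(w^\top x)$, and multiply each initial Gaussian weight vector by a random scale. If this scale has a heavy enough tail, the time-averaged error tends to zero for every $\alpha>0$, with no assumption on $Q^*$. For the targets in (1.1), the rate is $O(\log T/T)$ at $\alpha=1$. The initialization can be arbitrarily close to Gaussian in total variation.

2. *Polynomial width and sample size* (Theorem 4.5). At $\alpha=1$, the stochastic algorithm has error $\widetilde O(K^{-1/2}+m^{-1})$ for the same targets.

3. *A superpolynomially small floor under Gaussian initialization* (Theorem 4.6). Within the setting of (1.1), band-limited activations allow $\alpha^{-1}$ to be replaced by $\alpha^{-\kappa}$ for every $\kappa$. The rate $1/t$ holds for every iterate until that level is reached.

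The first two results change the hypotheses of (1.1): the output weights are unbounded, the initialization is heavy-tailed, and the inputs have unit norm. Some change is unavoidable, because under the hypotheses of (1.1) the floor can be as large as $\alpha^{-2-o(1)}$ (Proposition 4.7). We do not claim an advantage over kernel methods. Our result is that unrestricted movement of almost all features is compatible with global convergence.

**Related Work.** Cai et al. (2019), Cayci et al. (2023), and Ke et al. (2024) analyze neural TD in the kernel regime, which corresponds to $\alpha=\sqrt m$. Agazzi and Lu (2021) prove exact convergence for large $\alpha$ on finite state spaces. In the mean-field regime, they prove optimality of fixed points but not convergence to them. Yamamoto et al. (2024) and Settai et al. (2026) add Langevin noise and regularization. The latter obtain last-iterate convergence to a biased fixed point when the regularization is strong enough. Li et al. (2026) track feature learning on a constructed family of problems.

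In supervised learning, Chizat and Bach (2018) prove global optimality conditional on convergence, and Chizat et al. (2026) prove local rates under Sobolev regularity. Chizat et al. (2019) and Boix-Adserà and Littwin (2023) study how long a general rescaled model follows its linearization.

The closest antecedent of our first proof is Brandfonbrener and Bruna (2020). On finite state spaces, they use the parameter norm to show that TD on a homogeneous model plus a fixed linear model competes with the linear model. Our network has no fixed linear part. We find an approximate one among its saturated neurons, and choose it anew for each horizon. The view of the output layer as a linear learner on drifting features appears in Daniely (2017). The time-weighted energy behind Theorem 4.6 is modeled on the regularizing estimates of Brezis (1973).

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal D)$, where $\mathcal D$ is defined below. The Euclidean or Frobenius norm is $|\cdot|$. The $L^n$ norm under the standard Gaussian law on the parameters is $\|\cdot\|_n$. We set $\log_+=\max\{\log,0\}$.

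## 2 Background

### 2.1 Policy Evaluation

Fix a policy $\pi$ and a discount factor $\gamma\in(0,1)$. State-action pairs $x$ lie in a set $\mathcal X\subseteq\mathbb R^d$ and have a stationary law $\mathcal D$. A transition $(x,r,x')$ consists of $x\sim\mathcal D$, a reward with $|r|\le B_r$, and the next pair $x'$. The Bellman operator $\mathcal TQ(x)=\mathbb E[r+\gamma Q(x')\mid x]$ is a $\gamma$-contraction on $L^2(\mathcal D)$. Its fixed point is the value function $Q^\pi$.

Let $\mathcal H\subseteq L^2(\mathcal D)$ be the closed linear span of the neurons $\sigma(\cdot;\theta)$, $\theta\in\mathbb R^D$. We define $Q^*$ as the unique fixed point of $\Pi_{\mathcal H}\mathcal T$. Under the hypotheses of (1.1), this is the same $Q^*$ as there (Lemma 5.1).

For $Q\in\mathcal H$, define
$$
e=Q-Q^*,\qquad \delta=e-(\mathcal TQ-\mathcal TQ^*),\qquad E=\langle e,\delta\rangle .
$$
Since $Q^*-\mathcal TQ^*\perp\mathcal H$, the residual $Q-\mathcal TQ$ and $\delta$ have the same inner product with every element of $\mathcal H$. The contraction property $\|e-\delta\|\le\gamma\|e\|$ gives
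$$
E\ge(1-\gamma)\|e\|^2,\qquad \|\delta\|^2\le2E. \tag{2.1}
$$

### 2.2 Gaussian Space

We use four classical facts. For the first three, see Janson (1997).

- **(G1)** The Poincaré inequality holds: $\mathrm{Var}(f)\le\|\nabla f\|_2^2$.
- **(G2)** Let $\varphi$ and each of its derivatives be bounded, and let $\varphi_j$ be its Hermite component of degree $j$. Then $\|\varphi_j\|_2=|\mathbb E\nabla^j\varphi|/\sqrt{j!}$ and $\|\nabla^i\varphi_j\|_2\le j^{i/2}\|\varphi_j\|_2$.
- **(G3)** A polynomial $P$ of degree at most $j$ satisfies $\|P\|_n\le n^{j/2}\|P\|_2$ for $n\ge2$. Minkowski's inequality extends this to tensor-valued $P$.
- **(G4)** There is a positive random variable $\tau$ such that $\mathbb P(y+\tau N>0)=\mathrm{sigmoid}(y)$ for all $y\in\mathbb R$, where $N\sim N(0,1)$ is independent of $\tau$ (Andrews and Mallows, 1974).

## 3 Temporal-Difference Learning

**Parameterization of Q-Function.** Except in Proposition 4.7, we take $\theta=(w,b)\in\mathbb R^d\times\mathbb R$ and $\sigma(x;\theta)=\sigma_0(b)\sigma_1(w^\top x)$, with $\sigma_0$ odd. The finite and infinite networks are
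$$
\widehat Q(x)=\frac\alpha m\sum_{i=1}^m\sigma(x;\theta_i),\qquad Q(x;\rho)=\alpha\int\sigma(x;\theta)\,d\rho(\theta).
$$
The example given by Zhang et al. is $\sigma^\dagger(x;\theta)=B_0\tanh(b)\,\mathrm{sigmoid}(w^\top x)$.

**TD Dynamics.** Draw $\theta_i(0)\sim\rho_0$ independently. Given independent transitions $(x_k,r_k,x_k')$ and a stepsize $\epsilon$, set
$$
\xi_k=\widehat Q_k(x_k)-r_k-\gamma\widehat Q_k(x_k'),\qquad
\theta_i(k+1)=\theta_i(k)-\frac\epsilon\alpha\,\xi_k\,\nabla_\theta\sigma\bigl(x_k;\theta_i(k)\bigr). \tag{3.1}
$$
This is the algorithm of Zhang et al. with their choice $\eta=\alpha^{-2}$.

**Mean-Field Limit.** For $h\in L^2(\mathcal D)$, put $f_h(\theta)=\langle h,\sigma(\cdot;\theta)\rangle$. Let $Q_t=Q(\cdot;\rho_t)$, and define $e_t,\delta_t,E_t$ from it as in §2.1. The mean-field PDE is $\partial_t\rho_t=\alpha^{-1}\mathrm{div}(\rho_t\nabla f_{\delta_t})$. By its solution we mean the law of the characteristic
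$$
\dot\theta_t=-\alpha^{-1}\nabla f_{\delta_t}(\theta_t),\qquad\theta_0\sim\rho_0. \tag{3.2}
$$
Existence and uniqueness are checked in §A.1.

## 4 Main Results

The first assumption describes the network for which the floor vanishes.

**Assumption 4.1.** Every $x\in\mathcal X$ has $|x|=1$, and $\sigma(x;\theta)=b\cdot\mathrm{sigmoid}(w^\top x)$. The initialization is $\theta_0=(Rz,b_0)$, where $z\sim N(0,I_d)$, $b_0\sim N(0,1)$, and the scale $R>0$ are independent. We write $p(\ell)=\mathbb P(R\ge\ell)$.

The normalization can always be arranged by the injective map $x\mapsto(x,1)/|(x,1)|$, which also places $\mathcal X$ in an open hemisphere. Gaussian initialization is the case $R=1$.

Our main example fixes any $\lambda\in(0,1]$. It takes $R=1$ with probability $1-\lambda$, and otherwise $R=e^{1/U-1}$ with $U$ uniform on $(0,1)$. Then
$$
p(\ell)\ge\frac{\lambda}{1+\log_+\ell}. \tag{4.1}
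$$

The second assumption is the condition on the target in (1.1). It is needed only for rates.

**Assumption 4.2.** For a specified bounded activation $\sigma$, we have $Q^*=\int\sigma(\cdot;\theta)\,d\bar\rho(\theta)$ with $D_{\chi^2}(\bar\rho\,\|\,N(0,I_D))\le\chi^2$, where $0<\chi<\infty$.

### 4.1 Global Optimality and Convergence of PDE Solution

For $S>0$, define the comparison class
$$
\mathcal G(S)=\Bigl\{x\mapsto\mathbb E\bigl[a(z)\mathbf 1\{z^\top x>0\}\bigr]\ :\ \mathbb E[a(z)^2]\le S^2\Bigr\}.
$$

**Theorem 4.3.** Under Assumption 4.1, for all $\alpha,S>0$, $T\ge1$, and $F\in\mathcal G(S)$,
$$
\frac1T\int_0^T\|Q_t-Q^*\|^2dt\le\frac{1}{(1-\gamma)T}\left(3\alpha^2+\frac{2S^2}{p(8S^2T^2/\alpha^2)}\right)+\frac{8\|F-Q^*\|^2}{1-\gamma}. \tag{4.2}
$$

The dynamics do not depend on $T$, $S$, or $F$, so these may be chosen freely in the analysis.

**Corollary 4.4.** Let Assumption 4.1 hold.

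(i) If $\sqrt\ell\,p(\ell)\to\infty$ as $\ell\to\infty$, then for every $\alpha>0$,
$$
\lim_{T\to\infty}\frac1T\int_0^T\|Q_t-Q^*\|^2dt=0 .
$$
If $\mathcal X$ lies in an open hemisphere, the limit $Q^*$ is the true value function $Q^\pi$.

(ii) Suppose that (4.1) holds and that Assumption 4.2 holds for $\sigma^\dagger$. Then at $\alpha=1$, for all $T\ge1$,
$$
\frac1T\int_0^T\|Q_t-Q^*\|^2dt\le\frac{3+2\lambda^{-1}B_0^2\chi^2\bigl(1+\log_+(8B_0^2\chi^2T^2)\bigr)}{(1-\gamma)T}.
$$

Part (ii) matches the first term of (1.1) up to constants and a logarithm, and it has no second term. The same bounds hold for the best iterate and, by convexity, for the time average of $Q_t$. A polynomial tail $p(\ell)\asymp\ell^{-c}$ with $c<1/2$ gives the rate $T^{-(1-2c)}$.

### 4.2 Global Optimality and Convergence of TD Dynamics

Let $\nu^2=\mathbb E[(Q^*(x)-r-\gamma Q^*(x'))^2]$. Since $\|Q^*\|\le B_r/(1-\gamma)$, we have $\nu\le2B_r/(1-\gamma)$.

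**Theorem 4.5.** Let Assumption 4.1 hold. Let $\epsilon\le1/8$, $T=K\epsilon\ge1$, $\zeta\in(0,1)$, and $F\in\mathcal G(S)$. Put $p=p\bigl(360S^2T^2/(\alpha^2\epsilon\zeta)\bigr)$. For every width $m$, with probability at least $1-\zeta$,
$$
\frac1K\sum_{k<K}\|\widehat Q_k-Q^*\|^2\le\frac{50}{(1-\gamma)\zeta}\left(\frac{\alpha^2+S^2/p}{T}+\frac{S^2}{pm}+\epsilon\nu^2+\|F-Q^*\|^2\right).
$$

*Proof.* See §A.4. ∎

In the setting of Corollary 4.4(ii), the choice $\epsilon=K^{-1/2}$ gives error $\widetilde O(K^{-1/2}+m^{-1})$ at a fixed confidence level. Cayci et al. (2023) obtain these orders in the kernel regime by projecting every neuron onto a small ball. Here $\alpha=1$ and no neuron is constrained.

### 4.3 Gaussian Initialization

We now return to the bounded activations and the initialization of (1.1).

**Theorem 4.6.** Let $|x|\le1$ on $\mathcal X$ and $\rho_0=N(0,I_D)$. Let $\sigma_0\in C^2$ be odd and nonzero, with $\sigma_0,\sigma_0',\sigma_0''$ bounded. Suppose that Assumption 4.2 holds for $\sigma$, and consider either of the following cases.

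(i) $\sup|\sigma_1^{(j)}|\le A^{j+1}$ for all $j\ge0$, and $\kappa\ge1$ is arbitrary.

(ii) $\sigma_1$ is the sigmoid, and $\kappa$ is a suitable absolute constant larger than $2$.

Then there is $c>0$ with the following property. If $T_\alpha:=c\,(\alpha\sqrt{1-\gamma}/\chi)^\kappa\ge1$, then
$$
\int_0^{T_\alpha}\|Q_t-Q^*\|^2dt\le\frac{2\chi^2}{1-\gamma},\qquad
\|Q_t-Q^*\|^2\le\frac{\chi^2}{(1-\gamma)^{3/2}\,t}\quad(0<t\le T_\alpha).
$$
In case (i), $c$ depends only on $\kappa,A,\sigma_0$. In case (ii), it depends only on $d,\sigma_0$.

Thus the left side of (1.1) is at most $2\chi^2/((1-\gamma)T)+O(\alpha^{-\kappa})$ for every $T$. By Bernstein's inequality, case (i) covers every bounded band-limited activation. Examples are $\sin y$ and the increasing sigmoidal function $\int_{-\infty}^y\sin^2(u)/(\pi u^2)\,du$. Case (ii) covers $\sigma^\dagger$, although the exponent we obtain is only slightly above $2$. We do not know whether the floor is positive for $\sigma^\dagger$.

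Neither case extends to all activations allowed in (1.1), even infinitely differentiable ones.

**Proposition 4.7.** There is an instance satisfying the hypotheses of (1.1), with $\sigma(x;\theta)=\tanh(b)\sigma_1(x;w)$ and each $\theta$-derivative of $\sigma$ bounded, such that
$$
\inf_{t\ge0}\|Q_t-Q^*\|^2\ge\alpha^{-2}e^{-C\sqrt{\log\alpha}}\qquad\text{for all }\alpha\ge2 .
$$

*Proof.* See §B.3. ∎

## 5 Proof of Main Results

Two lemmas prepare the proof of Theorem 4.3. The first concerns the target.

**Lemma 5.1.**

(i) Let $\sigma$ be bounded, continuous in $\theta$, and odd in $b$. Let $\mathcal F$ be the class of functions $\int\sigma\,d\rho$ over probability measures $\rho$ with finite second moment. If $Q=\int\sigma\,d\bar\rho$ solves $Q=\Pi_{\mathcal F}\mathcal TQ$ and $\bar\rho$ has a positive density, then $Q=Q^*$.

(ii) If $|x|=1$ on $\mathcal X$ and Assumption 4.2 holds for $\sigma^\dagger$, then $Q^*\in\mathcal G(B_0\chi)$.

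(iii) Under Assumption 4.1, the closure of $\bigcup_S\mathcal G(S)$ contains $\mathcal H$. If $\mathcal X$ lies in an open hemisphere, then $\mathcal H=L^2(\mathcal D)$.

*Proof.* See §A.2. ∎

The second lemma says that a neuron of large scale remains close to a threshold unit, even after a long displacement. Let $a$ represent $F\in\mathcal G(S)$. Fix a level $\ell$ with $p=p(\ell)>0$, and define
$$
\bar a=p^{-1}a(z)\mathbf 1\{R\ge\ell\}. \tag{5.1}
$$
Then $\mathbb E\bar a^2\le S^2/p$ and $F(x)=\mathbb E[\bar a\,\mathbf 1\{z^\top x>0\}]$.

**Lemma 5.2.** Let Assumption 4.1 hold. For $L\ge0$, let
$$
\psi(x)=\min\bigl\{1,\exp\bigl((b_0^2+L)/2-\ell|z^\top x|\bigr)\bigr\}.
$$
If $R\ge\ell$ and $|w-Rz|\le(b_0^2+L)/2$, then $|\sigma_1(w^\top x)-\mathbf 1\{z^\top x>0\}|\le\psi(x)$. Moreover,
$$
\bigl(\mathbb E[|\bar a|\psi(x)]\bigr)^2\le S^2(1+L/2)/\ell .
$$

*Proof.* See §A.3. ∎

**Proof of Theorem 4.3.** Take $\ell=8S^2T^2/\alpha^2$. If $p(\ell)=0$ there is nothing to prove. Otherwise define
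$$
V_t=\mathbb E(\alpha b_t-\bar a)^2,\qquad F_t(x)=\mathbb E[\bar a\,\sigma_1(w_t^\top x)],\qquad I=\int_0^TE_t\,dt<\infty .
$$
Independence gives $V_0\le\alpha^2+S^2/p$.

By (3.2), $\alpha\dot b_t=-\langle\delta_t,\sigma_1(w_t^\top\cdot)\rangle$. Therefore
$$
\dot V_t=-2\langle\delta_t,Q_t-F_t\rangle=-2E_t+2\langle\delta_t,F_t-Q^*\rangle\le-E_t+2\|F_t-Q^*\|^2, \tag{5.2}
$$
where the last step uses Young's inequality and $\|\delta_t\|^2/2\le E_t$. No linearization has been made. In particular, the movement of the neurons with $R<\ell$ produces no error term.

It remains to control $F_t$. Let $J=\alpha^{-1}\int_0^T\|\delta_t\|\,dt$. By Cauchy–Schwarz and (2.1), $J^2\le2TI/\alpha^2$. Since $|\sigma_1|\le1$ and $|\sigma_1'|\le1/4$, for $t\le T$ we have
$$
|b_t|\le|b_0|+J,\qquad|w_t-w_0|\le\tfrac14(|b_0|+J)J\le\tfrac12(b_0^2+J^2). \tag{5.3}
$$
The number $J$ is deterministic, so Lemma 5.2 applies with $L=J^2$. It gives
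$$
\|F_t-F\|^2\le S^2(1+TI/\alpha^2)/\ell .
$$

Integrating (5.2) and dropping $V_T\ge0$ yields
$$
I\le\alpha^2+\frac{S^2}p+4T\|F-Q^*\|^2+\frac{4TS^2}\ell+\frac{4S^2T^2}{\alpha^2\ell}\,I .
$$
By the choice of $\ell$, the last two terms equal $\alpha^2/(2T)$ and $I/2$. Hence $I\le3\alpha^2+2S^2/p+8T\|F-Q^*\|^2$. The first inequality in (2.1) now gives (4.2). ∎

**Proof of Corollary 4.4.** For (i), fix $S$ and $F$. The tail condition implies $T\,p(8S^2T^2/\alpha^2)\to\infty$. The limit superior of the left side of (4.2) is therefore at most $8\|F-Q^*\|^2/(1-\gamma)$. This is arbitrarily small by Lemma 5.1(iii), which also identifies $Q^*$ with $Q^\pi$ on a hemisphere.

For (ii), note that $\sigma$ and $\sigma^\dagger$ span the same space $\mathcal H$, and so define the same $Q^*$. By Lemma 5.1(ii), we may take $F=Q^*$ and $S=B_0\chi$. ∎

We turn to Theorem 4.6. Let $B\ge1$ bound $|\nabla_\theta\sigma|$ and $|\nabla^2_\theta\sigma|$. Define
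$$
N_t(h)=\|\nabla f_h\|_2+t^{-1/2}\|h\|,\qquad
M_h(\theta)=\sup_{|\theta'-\theta|\le1}\max\bigl\{|\nabla f_h(\theta')|,|\nabla^2f_h(\theta')|\bigr\}.
$$
We always have $M_h\le B\|h\|\le B\sqrt t\,N_t(h)$. Any improvement of the factor $\sqrt t$ on most neurons lengthens the horizon over which TD converges.

**Lemma 5.3.** In the setting of Theorem 4.6, let $T\ge1$ and $\Lambda\ge B$. Suppose that
$$
\rho_0\bigl(M_h>\Lambda N_T(h)\bigr)\le(20B)^{-2}T^{-3}\qquad\text{for all }h\in L^2(\mathcal D), \tag{5.4}
$$
and that $\alpha\sqrt{1-\gamma}\ge600\,\Lambda\chi(2+\log T)$. Then $\int_0^TE_t\,dt\le2\chi^2$, and $E_t\le\chi^2/(t\sqrt{1-\gamma})$ for $0<t\le T$.

*Proof.* See §B.1. ∎

**Lemma 5.4.** In case (i), for every $\iota\in(0,1)$, condition (5.4) holds for all $T\ge1$ with $\Lambda=C(\iota,A,\sigma_0)\,T^\iota$. In case (ii), it holds with $\Lambda=C(d,\sigma_0)\,T^\iota$ for some absolute constant $\iota<1/2$.

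*Proof.* See §B.2. ∎

**Proof of Theorem 4.6.** In case (i), take $\iota=1/(2\kappa)$. In case (ii), fix $\kappa\in(2,1/\iota)$. In both cases Lemma 5.4 gives $600\Lambda(2+\log T)\le C'T^{1/\kappa}$ for all $T\ge1$. With $c=C'^{-\kappa}$, Lemma 5.3 applies at $T=T_\alpha$. The theorem follows from (2.1). ∎

## 6 Extension to Q-Learning

Q-learning draws $x$ from the stationary law $\mathcal D$ of an exploration policy. It replaces $\mathcal T$ by $\mathcal T^*Q(x)=\mathbb E[r+\gamma\max_{a'}Q(s',a')\mid x]$, where $s'$ is the next state. Zhang et al. impose a strong exploration condition that makes $\mathcal T^*$ a contraction. We assume the contraction directly.

**Assumption 6.1.** There is $\bar\gamma<1$ such that $\|\mathcal T^*Q-\mathcal T^*Q'\|\le\bar\gamma\|Q-Q'\|$ for all $Q,Q'$ of the form $\int\sigma_1(w^\top\cdot)\,d\mu(w)$, with $\mu$ a finite signed measure.

Extend $\mathcal T^*$ to $\mathcal H$ by continuity, and let $Q^*$ be the fixed point of $\Pi_{\mathcal H}\mathcal T^*$.

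**Theorem 6.2.** Under Assumption 6.1, the bounds and limits in Theorem 4.3, Corollary 4.4, and Theorem 4.6 hold for mean-field Q-learning, with $\bar\gamma$ in place of $\gamma$.

*Proof.* The proofs use the Bellman operator only through its Lipschitz continuity, the orthogonality in §2.1, the inequalities (2.1), and the inequality $\langle\dot e_t,\dot\delta_t\rangle\ge(1-\gamma)\|\dot e_t\|^2$. The first three hold for any contraction. For the fourth, $t\mapsto\delta_t$ is a locally Lipschitz curve in a Hilbert space, so it is differentiable almost everywhere. Applying the contraction to difference quotients gives $\|\dot e_t-\dot\delta_t\|\le\bar\gamma\|\dot e_t\|$ at those times. This suffices because the differential inequalities are only used after integration. ∎

## A Proofs for §4.1–4.2

### A.1 Well-Posedness

Let Assumption 4.1 hold and fix $T$. Consider continuous paths $Q:[0,T]\to\mathcal H$ with $\|Q_t\|\le(\alpha+B_r)e^{3t}$. Given such a path, solve (3.2) with $h_t=Q_t-\mathcal TQ_t$ in place of $\delta_t$. The solution is global, since $\alpha|\dot b_t|\le\|h_t\|\le2\|Q_t\|+B_r$ and $\alpha|\dot w_t|\le|b_t|\|h_t\|$.

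The resulting network $\widetilde Q_t=\alpha\mathbb E\sigma(\cdot;\theta_t)$ satisfies
$$
\|\widetilde Q_t\|\le\alpha+\int_0^t\|h_s\|\,ds\le(\alpha+B_r)e^{3t}.
$$
For two input paths, Grönwall's inequality gives $|\theta_t-\theta_t'|\le Ce^{C|b_0|}\int_0^t\|Q_s-Q_s'\|\,ds$. Since $b_0$ is Gaussian, it follows that $\|\widetilde Q_t-\widetilde Q_t'\|\le C'\int_0^t\|Q_s-Q_s'\|\,ds$. Picard iteration therefore has a unique fixed point. No moment of $R$ is needed.

For a bounded activation with two bounded derivatives, the same argument applies to paths bounded by $\alpha\sup|\sigma|$, without the factor $e^{C|b_0|}$.

### A.2 Proof of Lemma 5.1

(i) Put $h=Q-\mathcal TQ$. Projection onto the convex set $\mathcal F$ gives $\langle h,G-Q\rangle\ge0$ for all $G\in\mathcal F$. Taking single neurons, we get $f_h(\theta)\ge\int f_h\,d\bar\rho$ for every $\theta$. So $f_h$ is constant $\bar\rho$-almost everywhere, and hence everywhere by continuity. It is odd in $b$, so it vanishes. Thus $h\perp\mathcal H$ and $Q=\Pi_{\mathcal H}\mathcal TQ$.

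(ii) Let $w,z'$ be standard Gaussian vectors and let $\tau$ be as in (G4), all independent. Then $z=(w+\tau z')/\sqrt{1+\tau^2}$ is standard Gaussian. For $|x|=1$, (G4) gives $\mathbb P(z^\top x>0\mid w)=\mathrm{sigmoid}(w^\top x)$. Hence every square-integrable $a_0$ satisfies
$$
\mathbb E[a_0(w)\,\mathrm{sigmoid}(w^\top x)]=\mathbb E[a(z)\mathbf 1\{z^\top x>0\}],\qquad a(z)=\mathbb E[a_0(w)\mid z], \tag{A.1}
$$
and $\|a\|_2\le\|a_0\|_2$.

Let $q$ be the density of $\bar\rho$ relative to $N(0,I_D)$, and take $a_0(w)=\mathbb E_b[B_0\tanh(b)(q(w,b)-1)]$. Then the left side of (A.1) is $Q^*(x)$, and $\|a_0\|_2\le B_0\chi$.

(iii) The union $\bigcup_S\mathcal G(S)$ is a linear space. If $h$ is orthogonal to it, then (A.1) shows that $\langle h,\sigma_1(w^\top\cdot)\rangle=0$ for almost every $w$, and so for every $w$. Thus $h\perp\mathcal H$, which proves the first claim.

For the second, we follow the argument of Cybenko (1989). Rotate so that $x_d>0$ on $\mathcal X$, and let $h\perp\mathcal H$. For almost every $z$, the set $\{x:z^\top x=0\}$ is $\mathcal D$-null. Scaling such a $z$ to infinity gives $\langle h,\mathbf 1\{z^\top\cdot>0\}\rangle=0$. The injective map $x\mapsto(x_1,\dots,x_{d-1})/x_d$ therefore sends $h\,d\mathcal D$ to a signed measure that vanishes on almost every half-space. Its Fourier transform vanishes, so $h=0$. ∎

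### A.3 Proof of Lemma 5.2

The first claim follows from $\sigma_1(y)\le e^y$, $1-\sigma_1(y)\le e^{-y}$, and $|x|=1$.

For the second, put $\Delta=(b_0^2+L)/2$. The variable $|z^\top x|$ has density at most $1$. Therefore
$$
\mathbb E[\psi(x)^2\mid b_0]\le\int_0^\infty\min\{1,e^{2(\Delta-\ell y)}\}\,dy=\frac{\Delta+1/2}\ell ,
$$
and so $\mathbb E\psi(x)^2\le(1+L/2)/\ell$. Since $R$ is independent of $(z,b_0)$, we have $\mathbb E[|\bar a|\psi(x)]=\mathbb E[|a(z)|\psi(x)]$. Cauchy–Schwarz finishes the proof. ∎

### A.4 Proof of Theorem 4.5

We analyze (3.1) directly, using a stopping time in the manner of Cayci et al. (2023). Assume $p>0$ and set
$$
U=\alpha^2+\frac{S^2}p+T\Bigl(\frac{S^2}{pm}+\epsilon\nu^2+\|F-Q^*\|^2\Bigr),\qquad
L=\frac{30TU}{\alpha^2\epsilon\zeta},\qquad\ell=\frac{360S^2T^2}{\alpha^2\epsilon\zeta}.
$$
Then $L\ge2$ and $12TS^2L/\ell=U$. Let $z_i,\bar a_i,\psi_i$ be the variables of (5.1) and Lemma 5.2 for neuron $i$. Define
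$$
V_k=\frac1m\sum_i\bigl(\alpha b_i(k)-\bar a_i\bigr)^2,\qquad F_k(x)=\frac1m\sum_i\bar a_i\,\sigma_1\bigl(w_i(k)^\top x\bigr).
$$
Each $V_k$ is integrable, because $|\xi_k|\le B_r+2\alpha m^{-1}\sum_i|b_i(k)|$. Let $e_k,\delta_k,E_k$ correspond to $\widehat Q_k$. Let $\mathbb E_k$ condition on the initialization and the first $k$ transitions.

**One-step inequality.** Stationarity gives $\mathbb E_k(e_k(x_k)-\gamma e_k(x_k'))^2=2E_k-(1-\gamma^2)\|e_k\|^2$. Hence
$$
\mathbb E_k\xi_k^2\le4E_k+2\nu^2. \tag{A.2}
$$
The update of the output weights gives
$$
V_{k+1}\le V_k-2\epsilon\xi_k(\widehat Q_k-F_k)(x_k)+\epsilon^2\xi_k^2 .
$$
Since $\widehat Q_k-F_k\in\mathcal H$, the conditional mean of the middle term is $-2\epsilon\langle\delta_k,\widehat Q_k-F_k\rangle$. Bound it as in (5.2), and use (A.2) with $\epsilon\le1/8$. This gives
$$
\mathbb E_kV_{k+1}\le V_k-\tfrac\epsilon2E_k+2\epsilon\|F_k-Q^*\|^2+2\epsilon^2\nu^2. \tag{A.3}
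$$

**Movement of the comparator.** Let $k_*$ be the first $k\le K$ with $T\epsilon\alpha^{-2}\sum_{j<k}\xi_j^2>L$, or $K$ if there is none. The event $\{k<k_*\}$ is determined before transition $k$ is drawn.

On this event, $J=\epsilon\alpha^{-1}\sum_{j<k}|\xi_j|$ satisfies $J^2\le L$, and (5.3) holds for every neuron. Lemma 5.2 then gives
$$
|F_k(x)-F(x)|\le\Bigl|\frac1m\sum_i\bar a_i\mathbf 1\{z_i^\top x>0\}-F(x)\Bigr|+\frac1m\sum_i|\bar a_i|\psi_i(x).
$$
Both terms depend only on the initialization and involve averages of independent variables. Their second moments are at most $S^2/(pm)$ and $S^2/(pm)+S^2L/\ell$, respectively. Thus
$$
\mathbb E\bigl[\mathbf 1\{k<k_*\}\|F_k-Q^*\|^2\bigr]\le3\|F-Q^*\|^2+\frac{6S^2}{pm}+\frac{3S^2L}\ell .
$$

**Conclusion.** Summing (A.3) over $k<k_*$ gives
$$
\mathbb E\Bigl[\epsilon\sum_{k<k_*}E_k\Bigr]\le24U+\frac{12TS^2L}\ell=25U .
$$
By (A.2), $\mathbb E[\epsilon\sum_{k<k_*}\xi_k^2]\le100U+2T\nu^2\le15U/\epsilon$. Markov's inequality now gives
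$$
\mathbb P(k_*<K)\le\zeta/2,\qquad\mathbb P\Bigl(\epsilon\sum_{k<k_*}E_k>50U/\zeta\Bigr)\le\zeta/2 .
$$
Outside these two events, (2.1) gives the stated bound. ∎

## B Proofs for §4.3

### B.1 Proof of Lemma 5.3

Write $\beta=1-\gamma$ and $f=f_{\delta_t}$. Expectations are over $\theta_0\sim\rho_0$.

Oddness of $\sigma_0$ gives $\mathbb Ef_h(\theta_0)=0$. By Cauchy–Schwarz and (G1), $|\langle h,Q^*\rangle|\le\chi\|\nabla f_h\|_2$ for all $h$. The Riesz theorem therefore provides a vector field $v=v(\theta_0)$ with
$$
\|v\|_2\le\chi,\qquad\langle h,Q^*\rangle=\mathbb E[\nabla f_h(\theta_0)^\top v]\quad\text{for all }h .
$$

**An energy inequality.** Let $u_t=\alpha(\theta_t-\theta_0)$, so that $\dot u_t=-\nabla f(\theta_t)$. Put $V=\|u_t-v\|_2^2$ and $W=\|\dot u_t\|_2^2=-\langle\delta_t,\dot e_t\rangle$. Define
$$
\begin{aligned}
\Gamma_1&=\mathbb E\bigl[\alpha(f(\theta_t)-f(\theta_0))-\nabla f(\theta_t)^\top u_t+(\nabla f(\theta_t)-\nabla f(\theta_0))^\top v\bigr],\\
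\Gamma_2&=\alpha^{-1}\mathbb E\bigl[\dot u_t^\top\nabla^2f(\theta_t)\dot u_t\bigr],\qquad\qquad Z=|\Gamma_1|+\beta t^2|\Gamma_2|.
\end{aligned}
$$
Direct computation gives
$$
E_t=-\mathbb E[\dot u_t^\top(u_t-v)]+\Gamma_1,\qquad\dot V=-2E_t+2\Gamma_1,\qquad\dot W=-2\langle\dot\delta_t,\dot e_t\rangle-2\Gamma_2 .
$$
Since $\langle\dot\delta_t,\dot e_t\rangle\ge\beta\|\dot e_t\|^2$,
$$
\frac d{dt}(\beta t^2W)\le2\beta t\|\delta_t\|\|\dot e_t\|-2\beta^2t^2\|\dot e_t\|^2+2\beta t^2|\Gamma_2|\le\tfrac12\|\delta_t\|^2+2\beta t^2|\Gamma_2| .
$$
Set $\Psi_t=V+\beta t^2W+\int_0^tE_s\,ds$. Using (2.1), we obtain
$$
\Psi_t\le\chi^2+2\int_0^tZ\,ds,\qquad E_t\le\sqrt{VW}+Z\le\frac{\Psi_t}{2\sqrt\beta\,t}+Z. \tag{B.1}
$$

**A continuity argument.** Let $[0,t_*]$ be the largest initial interval of $[0,T]$ on which
$$
\Psi_t\le4\chi^2,\qquad tN_t(\delta_t)\le6\chi/\sqrt\beta. \tag{B.2}
$$
Both left sides are continuous, and both inequalities are strict at $t=0$. For $0<t\le t_*$, they imply
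$$
\|u_t\|_2\le3\chi,\quad\sqrt W\le\frac{2\chi}{\sqrt\beta\,t},\quad\|\delta_t\|\le\frac{6\chi}{\sqrt{\beta t}},\quad\int_0^t\|\delta_s\|\,ds\le3\chi\sqrt t,\quad|u_t|\le3B\chi\sqrt t .
$$
Let $\mu(t)=6\Lambda\chi\min\{1,\sqrt t\}/(\sqrt\beta\,t)$. The condition on $\alpha$ gives
$$
\int_0^T\mu\,dt\le\frac\alpha{100},\qquad t\mu(t)\le\frac\alpha{100},\qquad\frac{B\|\delta_t\|}\alpha\le\frac1{200\sqrt t}.
$$

**Exceptional neurons.** Let $\zeta=(20B)^{-2}T^{-3}$ and $\mathcal A_t=\{M_{\delta_t}>\mu(t)\}$. For $t\le1$ this set is empty, because $M_h\le B\sqrt t\,N_t(h)$. For $t\ge1$ it has mass at most $\zeta$, by (5.4) and $N_T\le N_t$.

Let $\mathcal O$ be the set of $\theta_0$ whose trajectory reaches distance $1$ from $\theta_0$ by time $t_*$. Integrating the speed up to the first such time shows that, on $\mathcal O$,
$$
1\le\frac1{100}+\frac B\alpha\int_0^{t_*}\|\delta_t\|\,\mathbf 1_{\mathcal A_t}(\theta_0)\,dt .
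$$
Markov's inequality gives $\rho_0(\mathcal O)\le\zeta\sqrt T$. So $\mathcal B_t=\mathcal O\cup\mathcal A_t$ has mass at most $(14BT)^{-2}$.

**Closing the argument.** On the segment from $\theta_0$ to $\theta_t$, the Hessian of $f$ is bounded by $\mu(t)$ if $\theta_0\notin\mathcal B_t$, and by $B\|\delta_t\|$ always. By Taylor's formula, the integrand of $\Gamma_1$ is at most this bound times $(|u_t|^2/2+|u_t||v|)/\alpha$ in absolute value. Splitting each expectation at $\mathcal B_t$ gives
$$
\begin{aligned}
|\Gamma_1|&\le\frac{15\chi^2\mu}{2\alpha}+\frac{3B\chi\sqrt t}{200\sqrt t}\cdot\frac{5\chi/2}{14BT}\le\frac{8\chi^2\mu}\alpha+\frac{\chi^2}{100T},\\
\beta t^2|\Gamma_2|&\le\frac{4\chi^2\mu}\alpha+\frac{36B^2\chi^2t}{200\sqrt t\,(14BT)^2}\le\frac{4\chi^2\mu}\alpha+\frac{\chi^2}{100T}.
\end{aligned}
$$
Hence $\int_0^tZ\,ds\le0.14\chi^2$ and $Z\le0.14\chi^2/t$. By (B.1),
$$
\Psi_t\le1.28\chi^2,\qquad E_t\le\frac{\chi^2}{\sqrt\beta\,t}. \tag{B.3}
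$$

From (2.1) and (B.3), $t^{-1/2}\|\delta_t\|\le\sqrt2\,\chi/(\sqrt\beta\,t)$. Comparing $\nabla f(\theta_0)$ with $\nabla f(\theta_t)$ gives
$$
\|\nabla f\|_2\le\sqrt W+\frac{3\chi\mu}\alpha+\frac{2B\|\delta_t\|}{14BT}\le\frac{3\chi}{\sqrt\beta\,t}.
$$
Both inequalities in (B.2) are therefore strict at $t_*$. This forces $t_*=T$, and (B.3) proves the lemma. ∎

### B.2 Proof of Lemma 5.4

Write $f_h(w,b)=\sigma_0(b)\varphi(w)$ with $\varphi(w)=\langle h,\sigma_1(w^\top\cdot)\rangle$. Define
$$
\mathsf M\varphi(w)=\max_{k\le2}\ \sup_{|w'-w|\le1}|\nabla^k\varphi(w')| .
$$
Since $\partial_bf_h=\sigma_0'\varphi$ and $\sigma_0'\not\equiv0$, a constant $C$ depending only on $\sigma_0$ satisfies
$$
M_h(w,b)\le C\,\mathsf M\varphi(w),\qquad\|\varphi\|_2\le CN_T(h),\qquad\|h\|\le\sqrt T\,N_T(h). \tag{B.4}
$$

**Case (i).** Since $|x^{\otimes j}|\le1$, we have $|\nabla^j\varphi|\le A^{j+1}\|h\|$. Combining (G2) with $\|\varphi_j\|_2\le\|\varphi\|_2$ gives
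$$
\|\varphi_j\|_2\le\|\varphi\|_2^{1-\iota}\bigl(A^{j+1}\|h\|/\sqrt{j!}\bigr)^\iota .
$$
Taylor's formula for the polynomial $\varphi_j$ gives $\mathsf M\varphi_j\le\sum_{k\le2}\sum_{i\ge0}|\nabla^{k+i}\varphi_j|/i!$. Take $n=6/\iota$. By (G2) and (G3),
$$
\|\mathsf M\varphi_j\|_n\le n^{j/2}(1+\sqrt j+j)\,e^{\sqrt j}\,\|\varphi_j\|_2\le(9\sqrt n)^j\|\varphi_j\|_2 .
$$

These bounds are summable in $j$ because of the factor $(j!)^{-\iota/2}$. So the Hermite series converges in $C^2$ on almost every unit ball, necessarily to $\varphi$, and $\mathsf M\varphi\le\sum_j\mathsf M\varphi_j$ almost everywhere. With (B.4),
$$
\|M_h\|_n\le C\|\varphi\|_2^{1-\iota}\|h\|^\iota\le C'T^{\iota/2}N_T(h).
$$
Markov's inequality gives (5.4) whenever $\Lambda\ge C'T^{\iota/2}(400B^2T^3)^{1/n}=C''T^\iota$. No constant depends on $d$.

**Case (ii).** Normalize $\|h\|=1$. We may assume that $T$ is large in terms of $d$ and $\sigma_0$, since otherwise $M_h\le B\sqrt T\,N_T(h)$ suffices. If $\|\varphi\|_2>T^{-1/4}$, then $M_h\le B\le CT^{1/4}N_T(h)$. So assume $\|\varphi\|_2\le T^{-1/4}$.

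Each derivative of $\varphi$ is bounded independently of $h$. On unit balls with Lebesgue measure, we use the interpolation inequalities (Nirenberg, 1959)
$$
\|\varphi\|_{L^\infty}\le C\|\varphi\|_{L^2}^{2/3}\|\varphi\|_{C^d}^{1/3},\qquad\|\varphi\|_{C^2}\le C\|\varphi\|_{L^\infty}^{1/2}\|\varphi\|_{C^4}^{1/2}. \tag{B.5}
$$
Let $\varrho=\sqrt{(\log T)/2}-1$. On the ball of radius $\varrho+1$, the Gaussian density is at least $cT^{-1/4}$. The Lebesgue $L^2$ norm of $\varphi$ on this ball is therefore at most $CT^{-1/8}$. By (B.5), $|\varphi(w)|\le CT^{-1/12}$ for $|w|\le\varrho$.

Fix such a $w$. The sigmoid is holomorphic and bounded by $2$ where $|\mathrm{Im}\,y|\le|\mathrm{Re}\,y|$. So $y\mapsto\varphi(yw)$ is holomorphic and bounded by $2$ on the sector $|\arg y|<\pi/4$.

By the two-constants theorem (Ransford, 1995), if such a function is bounded by $\eta\le2$ on $(0,1]$, then it is bounded by $2(\eta/2)^{\omega(y)}$ at $y>1$. Here $\omega(y)=\frac2\pi\arcsin(y^{-2})$ is the harmonic measure of $(0,1]$ in the slit sector. With $\omega=\omega(4)$, we obtain $|\varphi|\le CT^{-\omega/12}$ on the ball of radius $4\varrho$.

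For large $T$, we have $4\varrho\ge\sqrt{7\log T}+1$. Thus (B.4) and (B.5) give
$$
M_h(w,b)\le CT^{-\omega/24}\le CT^{1/2-\omega/24}N_T(h)\qquad\text{whenever }|w|^2\le7\log T .
$$
The remaining values of $w$ have Gaussian mass $o(T^{-3})$. This proves (5.4) with $\iota=1/2-\omega/24$. ∎

### B.3 Proof of Proposition 4.7

Let $x_1,x_2,\dots$ be distinct unit vectors with $\mathcal D(x_j)=2^{-j}$, and draw each next state independently from $\mathcal D$. Fix a nonzero smooth function $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. For $(w,b)\in\mathbb R^2$, set $\sigma(x_j;\theta)=\tanh(b)\,\phi(w-j)$, and let $\rho_0=N(0,I_2)$.

The velocity of $w$ vanishes near the integers, so no neuron leaves its initial interval $[j,j+1]$. Let $p_j=e^{-j^2/2+O(j)}$ be the Gaussian mass of this interval. Then $|Q_t(x_j)|\le\alpha p_j$ for all $t$.

Put $c_j=2^{-j-1}\sqrt{p_j}$ and
$$
\bar\rho=\Bigl(1-\sum_jc_j\Bigr)\rho_0+\sum_jc_j\,\rho_0\bigl(\,\cdot\mid w\in[j,j+1],\ b>0\bigr).
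$$
Its density relative to $\rho_0$ is positive and has $L^2(\rho_0)$ norm at most $1+\sum_jc_j\sqrt{2/p_j}<2$. Let $Q^*=\int\sigma\,d\bar\rho$, and use the bounded reward $r(x)=Q^*(x)-\gamma\int Q^*d\mathcal D$. Then $Q^*=Q^\pi$, and the hypotheses of (1.1) hold.

The Gaussian density varies by a factor $e^{O(j)}$ on $[j,j+1]$, so $Q^*(x_j)=e^{-j^2/4+O(j)}$. Choose $j=\lceil2\sqrt{\log\alpha}+C_0\rceil$ with $C_0$ a large constant. Then $Q^*(x_j)\ge2\alpha p_j$. For every $t\ge0$, it follows that
$$
\|Q_t-Q^*\|^2\ge2^{-j-2}Q^*(x_j)^2\ge\alpha^{-2}e^{-C\sqrt{\log\alpha}}. \qquad∎
$$
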